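# Consistent Detection of Central Nodes from Graph Signals with Logarithmic Excitation Rank via Paired Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the blind estimation of eigen-centrality from the outputs of an unknown low pass graph filter driven by $k$ sparse, non-negative sources. The best existing guarantee, due to He and Wai, bounds the error by the low pass ratio $\tilde\eta$ of a boosted filter, assuming that two matrix decompositions succeed exactly. We show that this error is a true bias of their estimator, and that it can be removed when the sources are placed at random. Our estimator has error $O(\sqrt{r/k})$, where $r$ is an effective rank that stays bounded on dense graphs. On such graphs, $O(\log n)$ sources suffice to detect well-separated central nodes exactly. For $k\le (n/\log^2 n)^{1/3}$, the estimator can be computed in polynomial time for any latent parameter matrix of full row rank, from $k$ noiseless signals or from sufficiently many noisy ones. Lower bounds show that neither the error rate nor the logarithmic number of sources can be improved, even when the excitation is known.

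**Index Terms:** graph signal processing, centrality estimation, low-rank excitation, minimax rate

## I. Introduction

Identifying the influential members of a network is a basic task in the study of social, financial and biological systems. Influence is often measured by eigen-centrality, the leading eigenvector of the adjacency matrix. In many applications the edges are hidden and only data on the nodes, such as opinions or returns, are recorded. The *blind central nodes detection* problem asks for the most central nodes given these data alone.

Graph signal processing models the data as outputs of a graph filter. Under white excitation, the covariance has the same eigenvectors as the graph, and Roddenberry and Segarra [4], [5] gave consistent estimators. This setting needs as many independent sources as there are nodes. He and Wai [1], [2] treated excitation of rank $k\ll n$. Their method in [1] combines non-negative matrix factorization (NMF) and robust PCA with the boosted filter of Wai et al. [6]. Their main bound [1, Lemma 3] is $O(\tilde\eta)$, where $\tilde\eta$ is the boosted filter's low pass ratio. It takes the exact output of both decompositions as given, and the analysis with noise is left open. The follow-up [3] uses the same type of bound with observed latent parameters. We know of no earlier guarantee whose error vanishes when $k\ll n$ and $\tilde\eta$ is a constant.

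Our starting point is that non-negative source profiles share a large common mean. The leading singular vector of the filtered profiles is therefore the response to a constant input. This is a centrality of Katz type [17], which differs from eigen-centrality. The missing information lies in the differences between sources, whose responses are smaller by a factor of about $\sqrt{n/r}$. We isolate these responses by pairing the sources and reading the output at nodes that neither source of a pair excites. We then recombine them with the mean response at the correct weight.

Several ingredients come from other fields. Estimating an eigenvector from responses to random inputs is the idea of randomized linear algebra [8]. Effective rank bounds for covariance matrices, including with missing entries, appear in [9], [10]. Finding sparse vectors in a subspace is central to dictionary learning [11], [12], and our support recovery step adapts the random tensor contractions of [13], [14]. Our unmixing step is a form of instrumental variable regression. The lower bounds use Assouad's method [15] and a leave-one-out argument as in [16].

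**Contributions.**

- We find the limit of the estimator in [1] and give a dense graph on which it misses almost every central node (Proposition 1).
- We replace the error floor $O(\tilde\eta)$ by $O(\sqrt{r/k})$, without assuming that robust PCA succeeds. An entrywise bound gives exact detection (Theorem 1, Corollary 1).
- We obtain the same bounds from noisy data in polynomial time. The latent parameters need not be non-negative, independent, of equal mean or sufficiently scattered (Theorem 2).
- We prove that the minimax error is $\min\{\tilde\eta,\sqrt{r/k}\}$ up to constants, and that order $\log n$ sources are needed for the expected number of misdetections to vanish (Theorem 3).

Unlike the analysis in [1], ours draws the source profiles at random, as the experiments in [1] do. Remark 1 shows that some assumption of this kind is necessary.

**Organization.** Section II gives the model and analyzes the existing estimator. Section III treats identifiable factors, and Section IV treats general latent parameters. Section V gives the lower bounds. Proofs are in the appendices.

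**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_{2,\infty}$ for the largest row norm, and $\circ$ for the entrywise product. We set $J=I-\mathbf 1\mathbf 1^\top/n$. A constant $L\ge3$ is fixed throughout. The constants in $\lesssim$ and $O(\cdot)$ depend only on $L$, and $n$ is large in terms of $L$. "With high probability" (w.h.p.) means with probability at least $1-n^{-10}$. Singular vectors are compared up to sign.

## II. Graph Signal Model

Let $A\in\mathbb R_+^{n\times n}$ be the symmetric adjacency matrix of a connected weighted graph, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Its eigen-centrality $v$ is the positive unit eigenvector for $\lambda_1$. As in [1], we observe
$$Y=\mathcal H(A)BZ+W\in\mathbb R^{n\times m}.\tag{1}$$
Here $\mathcal H(A)$ is a graph filter with frequency response $h$, the columns $b_j$ of $B\in\mathbb R^{n\times k}$ are the source profiles, and $Z\in\mathbb R^{k\times m}$ holds the latent parameters. The noise $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries and is independent of $(B,Z)$. The algorithms know $k$ and $L$ but none of these matrices.

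For $0<\rho<h(\lambda_1)$, we normalize the boosted filter $\mathcal H(A)-\rho I$ of [6] by writing
$$\mathcal H(A)=\rho(I+\theta K),\qquad \theta=h(\lambda_1)/\rho-1 .$$
Then $Kv=v$, and the boosted low pass ratio is $\tilde\eta=\|K-vv^\top\|$.

**Assumption 1.** For some $\rho>0$, we have $0<\theta\le L$, $\tilde\eta\le1-1/L$, $\|K\mathbf 1\|_\infty\le L$ and $\mathbf 1^\top K\mathbf 1\ge0$.

The ratio $\tilde\eta$ need not be small. There is no lower bound on $\theta$, so the filter may be arbitrarily weak. We define
$$\varepsilon=\|K\|_{2,\infty},\qquad r=n\varepsilon^2,\qquad M=(I+\theta K)B .\tag{2}$$
The *effective rank* $r$ satisfies $r\ge\|K\|_F^2\ge1$, and (1) reads $Y=\rho MZ+W$.

### A. The Excitation and an Example

**Assumption 2.** The entries of $B$ are i.i.d. and independent of the graph and the filter. Each is non-zero with probability $p\in[1/L,1/3]$, and the non-zero values lie in $[1/L,1]$.

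The law of the entries is unknown. We denote its mean by $\mu$ and its variance by $s^2$, both of order one, and we write $\Omega_j$ for the support of $b_j$. The experiments in [1] use this model with $p=0.1$ and values in $[0.1,1]$. Our upper bounds require
$$c_0\,r\log n\le k\le n/\log^2n,\tag{3}$$
where $c_0=c_0(L)$ is sufficiently large.

**Example 1.** Take an unweighted graph with average degree $d$, maximum degree at most $\kappa_0d$, and $\lambda_2\le(1-\gamma_0)\lambda_1$, where $\kappa_0$ and $\gamma_0\in(0,1)$ are constants. Let $\mathcal H(A)$ be $e^{aA/\lambda_1}$, or $(I-aA/\lambda_1)^{-1}$ with $a\kappa_0<1$, for a fixed $a>0$.

With $\rho=1$, we have $K=\sum_{t\ge1}c_t(A/\lambda_1)^t$, where $c_t\ge0$ and $\sum_t c_t=1$. Thus $K\ge0$ entrywise and $\|K\mathbf 1\|_\infty\le\sum_tc_t\kappa_0^t<\infty$. Also, $\tilde\eta$ is at most $\max\{1-\gamma_0,e^{-a}\}$ or $\max\{1-\gamma_0,\frac{1-a}{1+a}\}$, respectively. So Assumption 1 holds for a constant $L$. Since $\|Ke_i\|\le\|Ae_i\|/\lambda_1$ and $\lambda_1\ge d$,
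$$r\le\kappa_0\,n/d .$$
For dense graphs, $r=O(1)$. $\square$

### B. The Bias of the Two-stage Method

Lemma 3 of [1] concerns the top left singular vector $\tilde v$ of $KBD\Pi$, where $D$ is positive diagonal and $\Pi$ is a permutation. This is the output of the two-stage method when both stages are exact.

**Proposition 1.** *Under Assumptions 1, 2 and (3), suppose that $\mathbf 1^\top v\ge\sqrt n/L$. Then w.h.p., for all $D$ and $\Pi$,*
$$\big\|\tilde v-K\mathbf 1/\|K\mathbf 1\|\big\|\lesssim\sqrt{r\log n/n}.$$

The proof is in Appendix A. Thus $\tilde v$ estimates $K\mathbf 1$, however many samples or sources there are.

**A Toy Example.** Split the nodes into three equal blocks and set
$$A=\frac{3}{13n}\begin{pmatrix}12&0&2\\0&9&6\\2&6&0\end{pmatrix}\otimes\mathbf 1\mathbf 1^\top,\qquad\mathcal H(A)=I+A .$$
With $\rho=1$, we get $K=A$, $r<3$ and $\tilde\eta=(4+\sqrt{52})/13<0.87$. Blockwise, $v\propto(4,3,2)$ while $K\mathbf 1\propto(14,15,8)$. The $n/3$ central nodes form the first block. By Proposition 1, all but $O(\log n)$ of the $n/3$ nodes selected by $\tilde v$ lie in the second block. The methods below find the first block exactly with $k=O(\log n)$.

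## III. Detection with Identifiable Factors

In this section we are given a matrix $X$ whose columns are non-zero multiples of those of $M$, in an unknown order. This is what the first stage of [1] aims to deliver. Without noise, it is available under the following condition.

**Fact 1** [7, Theorem 1]. *Let $Y=\rho MZ$ have rank $k$, with $Z^\top\ge0$ sufficiently scattered in the sense of [7]. Minimize $\det(X^\top X)$ subject to $Y=XZ'$, $Z'\ge0$ and $Z'\mathbf 1=\mathbf 1$. Then every optimal $X$ equals $M$ up to permutation and non-zero scaling of its columns.*

To motivate the method, we split $K^2$, whose top eigenvector is $v$, as
$$K^2=f_0f_0^\top+KJK,\qquad f_0=K\mathbf 1/\sqrt n .\tag{4}$$
Group the sources into $N=\lfloor k/2\rfloor$ pairs. For pair $t$, define
$$\xi_t=\frac{b_{2t-1}-b_{2t}}{\sqrt2\,s},\qquad T_t=(\Omega_{2t-1}\cup\Omega_{2t})^c .$$
Let $\chi_t$ be the indicator vector of $T_t$, and let $B_t,M_t\in\mathbb R^{n\times2}$ be the pair's columns of $B$ and $M$.

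The vector $KJ\xi_t$ has covariance $KJK$. On $T_t$, the vector $M_tq$ equals $\theta KB_tq$. So we can read $KJ\xi_t$ on $T_t$ if we can choose $q$ such that the unseen input $B_tq$ has mean zero. This mean must be $o(n^{-1/2})$, since otherwise the response $K\mathbf 1$ distorts the result. We reach this accuracy with the observable functional
$$\varphi_t(x)=\frac1n\sum_{i=1}^nx_i-\frac1{|T_t|}\sum_{i\in T_t}x_i .$$

**Algorithm 1: Paired Differencing**

1. **Input:** sets $T_t$ and two-dimensional subspaces $\mathcal V_t\subset\mathbb R^n$, for $t=1,\dots,N$.
2. Find $x_t\in\mathcal V_t$ with $\varphi_t(x_t)=0$ and $\|x_t\|=\sqrt n$. Find the vector $a_t\in\mathcal V_t$ of least norm with $\varphi_t(a_t)=1$.
3. Let $[\hat f_0]_i$ be the average of $[a_t]_i/\sqrt n$ over those $t$ with $i\in T_t$. Set $\hat f_t=\frac{n}{|T_t|\sqrt N}\,\chi_t\circ x_t$.
4. **Output:** the top left singular vector $\hat v$ of $\hat F=[\hat f_0,\hat f_1,\dots,\hat f_N]$.

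If a step of either of our algorithms is not well defined, it outputs an arbitrary unit vector. The next lemma allows errors in $\mathcal V_t$, as needed in Section IV.

**Lemma 1.** *Under Assumptions 1, 2 and (3), suppose that w.h.p. the input sets are the true $T_t$ and $\mathcal V_t=\operatorname{range}(M_t+\theta R_t)$, where*
$$\|R_tq\|_\infty\lesssim\frac{|q_1+q_2|}{\sqrt{k\log n}}+\frac{\varepsilon\|q\|}{\sqrt k}\qquad\text{for all }t\text{ and }q\in\mathbb R^2.\tag{5}$$
*Then the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat v-v\|\lesssim\sqrt{\frac rk},\qquad\text{and w.h.p.}\quad\|\hat v-v\|_\infty\lesssim r\sqrt{\frac{\log n}{nk}} .\tag{6}$$

To apply the lemma, we shuffle the columns of $X$ uniformly at random and rescale each to have mean one. We then take $\mathcal V_t$ to be the span of columns $2t-1$ and $2t$, and form $T_t$ from the estimated supports
$$\hat\Omega_j=\{i:\ X_{ij}-\min\nolimits_{j'}X_{ij'}>L^{-2}\}.\tag{7}$$

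**Theorem 1.** *Under Assumptions 1, 2 and (3), Algorithm 1 with these inputs satisfies (6).*

Both results are proved in Appendix B. We say that the top $C$ nodes have *margin* $\Delta$ if the $C$th and $(C+1)$th largest entries of $v$ differ by at least $\Delta/\sqrt n$. The second bound in (6) gives the following.

**Corollary 1.** *Suppose that (6) holds and the top $C$ nodes have margin $\Delta$. If $k\ge c_1r^2\Delta^{-2}\log n$ for a large enough $c_1(L)$, then w.h.p. the $C$ largest entries of $|\hat v|$ are exactly the central nodes.*

## IV. Detection with General Latent Parameters

Fact 1 needs noiseless data, a special $Z$, and the solution of a non-convex program. We now remove all three requirements by using only the column space of the data. Define the normalized noise level
$$\bar\sigma^2=\frac{m\sigma^2}{\rho^2\theta^2\lambda_{\min}(ZZ^\top)} .$$

**Assumption 3.** The matrix $Z$ has rank $k$, and $c_0r\log n\le k\le(n/\log^2n)^{1/3}$. Either $\sigma=0$, or $m\ge n\max\{1,(\bar\sigma^2+\bar\sigma^4)k^3\}$.

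Assumptions 1–3 are in force throughout this section. Let $\mathcal U$ be the span of the top $k$ left singular vectors of $Y$. The following lemma is proved in Appendix C.

**Lemma 2.** *W.h.p., $\mathcal U=\operatorname{range}(M+E)$ for a matrix $E$ with $\|E\|_{2,\infty}\lesssim\theta/(k\sqrt n)$.*

### A. Identifying the Supports

The columns of $M$ are not sparse, because each contains the dense vector $\theta\mu K\mathbf 1$. This term nearly cancels on $\mathcal U_0=\{x\in\mathcal U:\mathbf 1^\top x=0\}$. Sparse non-negative entries are also positively skewed, so third moments on $\mathcal U_0$ reveal the sources. Let $P_0$ be the orthogonal projector onto $\mathcal U_0$. One *trial* has three steps:

- Draw $w\sim\mathcal N(0,I_n)$ and set $x=\sqrt nP_0w$.
- Diagonalize $P_0\operatorname{Diag}(x)P_0$ as an operator on $\mathcal U_0$. Reject the trial if its two largest eigenvalues differ by less than $1$.
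- Otherwise, let $o$ be its top eigenvector, scaled to have norm $\sqrt n$ and non-positive median. Record the set $\{i:o_i>\operatorname{median}(o)+1/(2L)\}$.

**Lemma 3.** *W.h.p., the distinct sets recorded in $\lceil20k^2\log n\rceil$ trials are exactly the $k$ sets $\Omega_1,\dots,\Omega_k$.*

The proof is in Appendix D.

### B. Subspace Detection Algorithm

The error bound we obtain for $o$ is enough to locate the supports, but it is much larger than the responses $KJ\xi_t$. We therefore keep only the supports and use them to cancel the sources outside each pair. Let $\omega_j$ be the indicator vector of $\Omega_j$, and let $\operatorname{cov}_T$ denote empirical covariance over the nodes in $T$. Set
$$\mathcal V_t=\{x\in\mathcal U:\ \operatorname{cov}_{T_t}(x,\omega_j)=0\ \text{ for all }j\notin\{2t-1,2t\}\}.\tag{8}$$

**Lemma 4.** *W.h.p., the subspaces (8) have the form required in Lemma 1.*

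The proof is in Appendix E.

**Algorithm 2: Subspace Detection**

1. **Input:** the signal matrix $Y$.
2. Compute $\mathcal U$ and run $\lceil20k^2\log n\rceil$ trials.
3. Label the distinct recorded sets $\Omega_1,\dots,\Omega_k$ in uniformly random order.
4. Form the sets $T_t$ and the subspaces (8).
5. **Output:** the vector $\hat v$ returned by Algorithm 1.

The random labeling makes the pairing independent of $B$, so we may take it to be the true order. Lemmas 1–4 then give our main result.

**Theorem 2.** *Under Assumptions 1–3, the output of Algorithm 2 satisfies*
$$\mathbb E\|\hat v-v\|\lesssim\sqrt{r/k},\qquad\text{and w.h.p.}\quad\|\hat v-v\|_\infty\lesssim r\sqrt{\log n/(nk)} .$$
*In particular, Corollary 1 applies.*

**Discussion.** Algorithm 2 costs one singular value decomposition of $Y$ and $O(nk^4\log n)$ further operations. Consider a dense graph from Example 1 with a constant margin, and take $k$ to be a large multiple of $\log n$. Without noise, $m=k$ signals give exact detection. With bounded $\bar\sigma$, $O(n\log^3n)$ signals suffice.

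## V. Limits of Detection

Let $\mathcal C(r_0,\eta_0)$ be the class of graphs and filters that satisfy Assumption 1 with $r\le r_0$, $\tilde\eta\le\eta_0$ and $\mathbf 1^\top v\ge\sqrt n/L$. An *oracle* is any procedure that sees $B$ and $\mathcal H(A)B$ exactly. It can simulate (1) for any $Z$, so a lower bound for oracles applies to all blind methods.

**Theorem 3.** *Let Assumption 2 hold, with $n$ a multiple of $4$ and $1\le k\le n/\log^2n$. Let $r_0\ge4$ and $0<\eta_0\le1$. There is $c=c(L)>0$ such that:*

*(a) Every oracle has $\mathbb E\|\hat v-v\|\ge c\min\{\eta_0,\sqrt{r_0/k}\}$ on some member of $\mathcal C(r_0,\eta_0)$.*

*(b) Let $0<\Delta\le c\eta_0$ and $k\le c\,r_0\Delta^{-2}\log n$. For every oracle, there is a member of $\mathcal C(r_0,\eta_0)$ whose top $n/4$ nodes have margin $\Delta$ and on which the oracle misclassifies at least $\sqrt n$ nodes in expectation.*

*For $r_0=4$, both claims hold even if the filter is known to be $I+A$.*

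The proof is in Appendix F. For bounded $r_0$, part (b) matches the condition $k\gtrsim\Delta^{-2}\log n$ of Corollary 1. Part (a) determines the minimax rate.

**Corollary 2.** *In the setting of Theorem 3, let $k\ge c_0r_0\log n$ and $\eta_0\ge\sqrt{r_0\log n/n}$. The minimax value of $\mathbb E\|\hat v-v\|$ over $\mathcal C(r_0,\eta_0)$ is of order $\min\{\eta_0,\sqrt{r_0/k}\}$. This holds both for oracles and for procedures that see only $X$.*

Thus Algorithm 2 is rate optimal under Assumption 3 whenever $\eta_0\ge\sqrt{r_0/k}$, and knowing the excitation gains at most a constant factor.

**Remark 1.** The floor $\tilde\eta$ cannot be removed for all deterministic sparse $B$. Suppose that rows $2i-1$, $2i$, $n/2+2i-1$ and $n/2+2i$ of $B$ coincide for each $i\le n/4$. The vectors $u,f$ of Appendix F then satisfy $B^\top u=B^\top f=0$. The two graphs $A=v_0v_0^\top\pm\beta(uf^\top+fu^\top)$ give the same $(I+A)B$, yet their centralities differ by order $\beta\ge\tilde\eta/3$.

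## VI. Conclusions

With randomly placed sparse sources, eigen-centrality can be estimated blindly at the optimal rate $\sqrt{r/k}$. On dense graphs, logarithmically many sources identify the central nodes.

Several questions remain. Our polynomial time guarantee needs $k\le(n/\log^2n)^{1/3}$, whereas Theorem 1 allows $k$ up to $n/\log^2n$. The upper and lower bounds on the number of sources for exact detection differ by a factor $r$. The density $p$ is treated as a constant. We have not optimized the constants or tested the algorithms numerically.

## Appendix A: Preliminaries and Proof of Proposition 1

Each concentration bound below is applied at failure probability $n^{-20}$. Fewer than $n^5$ such bounds are used, so they hold together w.h.p. The implied constants do not grow with $c_0$. Condition (3) gives
$$n^{-1/2}\le\varepsilon,\qquad\varepsilon\log n\le\sqrt{r/k}=o(1),\qquad\varepsilon\sqrt{\log n}\le\sqrt{k/n}.\tag{9}$$

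**Fact 2** (Bernstein inequalities; [18, Theorem 6.2], [19]). *Let $X_1,\dots,X_N$ be i.i.d. centered symmetric $d\times d$ matrices with $\pm\mathbb EX_1^q\preceq\frac{q!}2a^2b^{q-2}I$ for all integers $q\ge2$. Then*
$$\mathbb P\Big(\Big\|\frac1N\sum_tX_t\Big\|\ge x\Big)\le2d\exp\Big(-\frac{Nx^2}{2(a^2+bx)}\Big).$$
*For i.i.d. centered Euclidean vectors with $\mathbb E\|X_1\|^q\le\frac{q!}2a^2b^{q-2}$, the bound holds with $2$ in place of $2d$.*

We write $\psi_2$ and $\psi_1$ for the sub-Gaussian and sub-exponential norms, and set $\delta=\sqrt{r\log n/k}$.

**Lemma 5.** *Assume (3). Let $y_1,\dots,y_N$, with $N\ge k/3$, be i.i.d. copies of $y\in\mathbb R^n$. Suppose that $\|u^\top y\|_{\psi_2}\lesssim1$ for all unit $u$, and $\|e_i^\top y\|_{\psi_2}\lesssim\varepsilon$ for all $i$. Then $\Theta=\frac1N\sum_ty_ty_t^\top-\mathbb Eyy^\top$ satisfies $\mathbb E\|\Theta v\|^2\lesssim r/k$, and w.h.p.*
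$$\|\Theta\|\lesssim\delta,\qquad\|\Theta\|_{2,\infty}\lesssim\varepsilon\delta,\qquad\max_i|\Theta_{ii}|\lesssim\varepsilon^2 .$$

*Proof.* By the triangle inequality, $\|y\|^2$ has $\psi_1$ norm $O(r)$. Let $X_1=yy^\top-\mathbb Eyy^\top$ and let $u$ be a unit vector. The variables $\|X_1\|$, $\|X_1u\|$, $\|X_1e_i\|$ and $[X_1]_{ii}$ have $\psi_1$ norms $O(r)$, $O(\sqrt r)$, $O(\varepsilon\sqrt r)$ and $O(\varepsilon^2)$, respectively. Hence $\mathbb E\|\Theta v\|^2=\mathbb E\|X_1v\|^2/N\lesssim r/k$. By Hölder's inequality,
$$|u^\top\mathbb EX_1^qu|\le\mathbb E\|X_1\|^{q-2}\|X_1u\|^2\le q!\,O(r)^{q-1}.$$
The matrix case of Fact 2 now bounds $\|\Theta\|$. The vector case gives the other two bounds. $\square$

Let $G=B-\mu\mathbf 1\mathbf 1^\top$, with columns $g_j$. Put $\mathbf h=\mathbf 1+\theta K\mathbf 1$, whose mean $\bar h$ lies in $[1,1+L]$. Then
$$M=G+\mu\mathbf h\mathbf 1^\top+\theta KG .\tag{10}$$
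We apply Hoeffding's inequality, Lemma 5 with $y=Kg_j$, and the standard bounds for sub-Gaussian vectors and matrices [20, Theorems 3.1.1 and 4.6.1]. W.h.p.,
$$\begin{gathered}\|Kg_j\|_\infty\lesssim\varepsilon\sqrt{\log n},\qquad|\mathbf 1^\top g_j|\lesssim\sqrt{n\log n},\qquad\|KG\|\lesssim\sqrt k,\\ \|G^\top G/(ns^2)-I\|\lesssim\sqrt{k/n},\qquad\|G^\top\mathbf 1\|+\|G^\top\mathbf h\|\lesssim\sqrt{nk}.\end{gathered}\tag{11}$$
So the entries of $M$ are $O(1)$. Projecting (10) orthogonally to $\mathbf h$ gives
$$\sigma_{\min}(M)\ge\sigma_{\min}(G)-\|G^\top\mathbf h\|/\|\mathbf h\|-\theta\|KG\|\gtrsim\sqrt n .\tag{12}$$

*Proof of Proposition 1.* The permutation does not affect left singular vectors. With $D=\operatorname{Diag}(d)$, we have $KBD=\mu K\mathbf 1d^\top+KGD$. The first term has rank one and norm $\gtrsim\sqrt n\|d\|$, because $\|K\mathbf 1\|\ge v^\top\mathbf 1$. By (11), $\|KGD\|_F\lesssim\sqrt{r\log n}\,\|d\|$. Wedin's theorem completes the proof. $\square$

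## Appendix B: Proofs of Lemma 1 and Theorem 1

Set $p_0=(1-p)^2$, $\zeta=\varepsilon/\sqrt k$ and $\alpha=\varepsilon\sqrt{\log n}+(k\log n)^{-1/2}$. If $R_t=0$, the second term of $\alpha$ may be dropped throughout. By (3) and (9),
$$\alpha\lesssim\sqrt{r/k},\qquad\alpha\sqrt{\log n/n}\lesssim\zeta,\qquad\varepsilon\log n/\sqrt n\le\zeta .\tag{13}$$
In Step 1, $O(\cdot)$ applied to a vector is an entrywise bound.

**Step 1: One pair.** We drop the index $t$ from $T,\chi,\xi,\varphi$ and put $\bar\xi=\mathbf 1^\top\xi/n$. The pairs $(\chi_i,\xi_i)$ are i.i.d., with $\chi_i\xi_i=0$, $\mathbb E\chi_i=p_0$ and $\mathbb E\xi_i^2=1$. Given $\chi$, the entries of $\xi$ are independent, symmetric and bounded. W.h.p., each of $\bar\xi$, $|T|/n-p_0$ and $\|\xi\|^2/n-1$ is $O(\sqrt{\log n/n})$.

We can write $\varphi(x)=-w^\top x$, where
$$w=\frac{\chi-p_0\mathbf 1}{|T|}+\Big(\frac{p_0}{|T|}-\frac1n\Big)\mathbf 1 .$$
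Hoeffding's inequality in $\chi$ gives $|\varphi(K\mathbf 1)|\lesssim\sqrt{\log n/n}$ and $\|Kw\|\lesssim\varepsilon\sqrt{\log n/n}$. Applying it in $\xi$, given $\chi$, then yields $|\varphi(K\xi)|\lesssim\varepsilon\log n/\sqrt n\le\zeta$.

Take $q^-=(1,-1)^\top/(\sqrt2s)$ and $q^+=(1,1)^\top/(2\mu)$, and let $x^\pm=(M_t+\theta R_t)q^\pm$. By (5) and (11),
$$x^-=\xi+\theta\big(K\xi+O(\zeta)\big),\qquad x^+=B_tq^++\theta\big(K\mathbf 1+O(\alpha)\big).$$
Both $\xi$ and $B_tq^+$ vanish on $T$, and $|\varphi(x)|\le2\|x\|_\infty$. Hence $\varphi(x^-)=\bar\xi+O(\zeta)$ and $\varphi(x^+)=1+O(\alpha)$. By (13), the ratio $c_*=\varphi(x^-)/\varphi(x^+)$ equals $\bar\xi+O(\zeta)$.

The vector $z=x^--c_*x^+$ satisfies $\varphi(z)=0$. Using (13) and $\|K\mathbf 1\|_\infty\le L$,
$$z=\theta\big(K\xi-\bar\xi K\mathbf 1+O(\zeta)\big)=\theta\big(KJ\xi+O(\zeta)\big)\quad\text{on }T .\tag{14}$$
On all nodes, $z=\xi+O(\varepsilon\sqrt{\log n})$. So $\mathcal V_t$ has dimension two, and $x_t$ is $z$ times a scalar $\pm(1+O(\sqrt{r/k}))$. The sign does not affect $\hat F\hat F^\top$, and we take it positive.

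Next, $a_t=x^+/\varphi(x^+)-c_*'x_t$, where $|c_*'|\le\|x^+\|/(\sqrt n\,\varphi(x^+))\lesssim1$. By (11) and (14), $x_t=\theta\,O(\varepsilon\sqrt{\log n})$ on $T$. Therefore
$$a_t=\theta\big(K\mathbf 1+O(\alpha)\big)\quad\text{on }T .\tag{15}$$
Since $k\ge c_0\log n$, every node lies in some $T_t$ w.h.p.

**Step 2: The ideal matrix.** Let $\Psi=KJ$ and $y_t=p_0^{-1}\chi_t\circ(\Psi\xi_t)$. Define $F=[f_0,y_1/\sqrt N,\dots,y_N/\sqrt N]$. We have $\|\Psi\|\le1$. The rows of $\Psi$ have norm at most $\varepsilon$, and its columns have norm at most $2\varepsilon$. Conditioning on $\chi_t$ shows that $y_t$ satisfies the hypotheses of Lemma 5.

Let $\Psi_d$ be the diagonal part of $\Psi$, and let $\Psi_0=\Psi-\Psi_d$. Since $\chi_i\xi_i=0$, for $i\ne i'$ we have
$$\mathbb E[y_t]_i[y_t]_{i'}=\sum_{l\notin\{i,i'\}}\Psi_{il}\Psi_{i'l},\qquad\mathbb E[y_t]_i^2=p_0^{-1}\sum_{l\ne i}\Psi_{il}^2 .$$
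So $\mathbb Ey_ty_t^\top$ equals $\Psi_0\Psi_0^\top$ plus a diagonal matrix with entries $O(\varepsilon^2)$. Moreover,
$$\Psi_0\Psi_0^\top-KJK=-\Psi_d\Psi_0^\top-\Psi\Psi_d$$
has spectral norm $O(\varepsilon)$ and row norms $O(\varepsilon^2)$. By (4),
$$FF^\top=K^2+\Theta+\Theta',\qquad\|\Theta'\|\lesssim\varepsilon,\quad\|\Theta'\|_{2,\infty}\lesssim\varepsilon^2,\tag{16}$$
with $\Theta$ as in Lemma 5. In particular, $\|F\|\lesssim1$ and $\|F\|_{2,\infty}\lesssim\varepsilon$ w.h.p.

**Step 3: Perturbation.** By (13)–(15), $\hat F/\theta=FD'+E'$. Here $D'$ is diagonal with $\|D'-I\|\lesssim\sqrt{r/k}$, and $\|E'\|_{2,\infty}\lesssim\zeta$. It follows that $\|E'\|\lesssim\sqrt n\,\zeta=\sqrt{r/k}$. Combining this with (16), the matrix $\hat\Sigma=\hat F\hat F^\top/\theta^2$ satisfies
$$\|\hat\Sigma-K^2-\Theta\|\lesssim\sqrt{r/k},\qquad\|\hat\Sigma-K^2\|\lesssim\delta,\qquad\|\hat\Sigma-K^2\|_{2,\infty}\lesssim\varepsilon\delta .$$
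The top eigenvalue of $K^2$ is $1$, and the others are at most $1-1/L$. For large $c_0$, all eigenvalues of $\hat\Sigma$ except the top one, $\hat\lambda$, are therefore at most $1-1/(2L)$. Thus w.h.p.
$$\|\hat v-v\|\lesssim\|(\hat\Sigma-I)v\|\lesssim\|\Theta v\|+\sqrt{r/k}\lesssim\delta .$$
Since $\mathbb E\|\Theta v\|\lesssim\sqrt{r/k}$ and the failure event contributes at most $2n^{-10}$, the first bound in (6) follows. For the second, write
$$\hat\lambda(\hat v-v)=(\hat\Sigma-K^2)\hat v+K^2(\hat v-v)+(1-\hat\lambda)v .$$
We have $\|K^2\|_{2,\infty}\le\varepsilon$, $\|v\|_\infty=\|Kv\|_\infty\le\varepsilon$ and $|1-\hat\lambda|\lesssim\delta$. So each term on the right is $O(\varepsilon\delta)$ entrywise, and $\varepsilon\delta=r\sqrt{\log n/(nk)}$. This proves Lemma 1. $\square$

*Proof of Theorem 1.* After shuffling, the column order is independent of $B$, so we may take it to be the true order. By (10) and (11), the rescaled matrix satisfies
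$$X_{ij}=\frac{B_{ij}+\theta\mu[K\mathbf 1]_i}{\mu\bar h}+o(1)$$
uniformly. W.h.p., every row of $B$ contains a zero. Then $X_{ij}-\min_{j'}X_{ij'}=B_{ij}/(\mu\bar h)+o(1)$. The main term is either zero or at least $3/(L(L+1))\ge2L^{-2}$. So (7) recovers every support, and Lemma 1 applies with $R_t=0$. $\square$

## Appendix C: Proof of Lemma 2

If $\sigma=0$, we take $E=0$ by (12). Otherwise, let $E_1=WZ^\dagger/\rho$, and let $P_Z^\perp$ project onto the kernel of $Z$. Then
$$YY^\top=\rho^2(M+E_1)ZZ^\top(M+E_1)^\top+WP_Z^\perp W^\top .$$
The rows of $E_1$ are Gaussian with covariance at most $(\theta^2\bar\sigma^2/m)I$. So w.h.p. $\|E_1\|_{2,\infty}\lesssim\theta\bar\sigma\sqrt{k/m}$, and hence $\|E_1\|\lesssim1$.

By (12), the first term of $YY^\top$ has rank $k$ and $k$th eigenvalue $\gtrsim\rho^2n\lambda_{\min}(ZZ^\top)$. Since $m\ge n$, the second term is within $O(\sigma^2\sqrt{nm})$ of $(m-k)\sigma^2I$ w.h.p. Let $\hat P$ and $P$ project onto $\mathcal U$ and $\operatorname{range}(M+E_1)$. The Davis–Kahan theorem gives
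$$\|\hat P-P\|\lesssim\theta^2\bar\sigma^2/\sqrt{nm}=o(1).$$
Therefore $\mathcal U=\operatorname{range}(M+E)$, with $E=E_1+(\hat P-P)(M+E_1)$. Since $\|M+E_1\|\lesssim\sqrt{nk}$,
$$\|E\|_{2,\infty}\lesssim\theta(\bar\sigma+\bar\sigma^2)\sqrt{k/m}\lesssim\theta/(k\sqrt n).\qquad\square$$

## Appendix D: Proof of Lemma 3

Let $M'=M+E$, $\tilde G=G/s$ and $J_k=I_k-\mathbf 1\mathbf 1^\top/k$. Put $\nu=k\sqrt{\log n/n}$, so that $\sqrt k\,\nu=o(1)$ by Assumption 3.

Let $\kappa=\mathbb E\tilde G_{ij}^3$ and $z=\mathbb EB_{ij}^2/\mu^2$. Cauchy–Schwarz gives $z\ge1/p\ge3$ and $\mathbb EB_{ij}^3\ge z^2\mu^3$. Hence
$$\kappa\ge\frac{z^2-3z+2}{(z-1)^{3/2}}=\frac{z-2}{\sqrt{z-1}}\ge\frac1{\sqrt2}.$$
Also $\kappa\lesssim1$, since $\tilde G_{ij}$ is bounded.

**Step 1: A basis of $\mathcal U_0$.** Write $M'=G+\mu\mathbf h\mathbf 1^\top+E_0$, with $E_0=\theta KG+E$. By (9), (11) and Lemma 2, $\|E_0\|\lesssim\sqrt k$ and $\|E_0\|_{2,\infty}\lesssim k/\sqrt n$.

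The mean row $\bar m=M'^\top\mathbf 1/n$ equals $\mu\bar h\mathbf 1+e$ with $\|e\|\lesssim\sqrt{k/n}$. So $\bar m^\top\mathbf 1\gtrsim k$, and $\mathcal U_0$ is the range of
$$\Phi=M'\Big(I-\frac{\mathbf 1\bar m^\top}{\bar m^\top\mathbf 1}\Big)J_k=GJ_k+E_0J_k-\frac{M'\mathbf 1}{\bar m^\top\mathbf 1}\,e^\top J_k .$$
The vector $M'\mathbf 1/(\bar m^\top\mathbf 1)$ has bounded entries. Thus $\Phi-GJ_k$ obeys the same two norm bounds as $E_0$. By (11), $\|\Phi^\top\Phi/(ns^2)-J_k\|\lesssim\sqrt{k/n}$.

Define $Q=\sqrt n\,\Phi((\Phi^\top\Phi)^\dagger)^{1/2}$. Then $Q/\sqrt n$ is an isometry from $\mathbf 1^\perp\subset\mathbb R^k$ onto $\mathcal U_0$, and
$$\|Q-\tilde GJ_k\|\lesssim\sqrt k,\qquad\|Q-\tilde GJ_k\|_{2,\infty}\lesssim k/\sqrt n .\tag{17}$$

**Step 2: The operator in a trial.** We may write $x=Q\gamma$, where $\gamma\sim\mathcal N(0,I_k)$ is independent of the data. In the coordinates given by $Q$, the operator is $\hat O=Q^\top\operatorname{Diag}(Q\gamma)Q/n$, acting on $\mathbf 1^\perp$. Put $g=J_k\gamma$. W.h.p.,
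$$\|g\|\le2\sqrt k,\qquad\|Q\gamma\|_\infty\lesssim\sqrt{k\log n},\qquad\|Q\gamma-\tilde Gg\|_\infty\lesssim\nu .$$
With (17), it follows that $\hat O$ is within $O(\nu)$ of $J_k\tilde G^\top\operatorname{Diag}(\tilde Gg)\tilde GJ_k/n$.

Given $g$, the matrix $\tilde G^\top\operatorname{Diag}(\tilde Gg)\tilde G/n$ is an average of $n$ i.i.d. matrices $(\tilde g^\top g)\tilde g\tilde g^\top$, one for each row $\tilde g^\top$ of $\tilde G$. Each has mean $\kappa\operatorname{Diag}(g)$ and norm $O(k^2)$. Its second moment has norm $O(k^2)$, because
$$\mathbb E(\tilde g^\top g)^2\|\tilde g\|^2(\tilde g^\top u)^2\lesssim k\|g\|^2\quad\text{for unit }u.$$
Fact 2 now gives
$$\|\hat O-O_*\|\lesssim\nu,\qquad O_*=\kappa J_k\operatorname{Diag}(g)J_k .\tag{18}$$

**Step 3: Accepted trials are correct.** Let $j$ index the largest entry $g_{(1)}$ of $g$, and let $g_{(2)}$ be the second largest entry. Let $t_1\ge t_2$ be the top eigenvalues of $O_*$ on $\mathbf 1^\perp$. Direct calculation gives
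$$O_*J_ke_j=\kappa g_{(1)}J_ke_j-\kappa g/k,\qquad\|\kappa g/k\|\lesssim k^{-1/2}.\tag{19}$$
By (19) and Cauchy interlacing,
$$\kappa g_{(1)}-O(k^{-1/2})\le t_1\le\kappa g_{(1)},\qquad t_2\le\kappa g_{(2)} .\tag{20}$$

If the trial is accepted, then (18) gives $t_1-t_2\ge1/2$, so $\kappa g_{(1)}-t_2\ge1/2$. By (19), the top unit eigenvector $u_*$ of $O_*$ then satisfies $\|u_*-e_j\|\lesssim k^{-1/2}$. By (18), the top unit eigenvector $\hat u$ of $\hat O$ satisfies $\|\hat u-u_*\|\lesssim\nu$.

The vector $u_*-e_j$ depends only on $\gamma$, so Hoeffding's inequality applies to $\tilde G(u_*-e_j)$. With (17), this gives
$$\|Q\hat u-\tilde Ge_j\|_\infty\lesssim\frac k{\sqrt n}+\sqrt k\,\nu+\sqrt{\frac{\log n}k}.$$
For large $c_0$, the left side is below $1/(8L^2)$.

Off $\Omega_j$, the entries of $\tilde Ge_j$ equal $-\mu/s\le-L^{-2}$, and this covers more than half of the nodes w.h.p. On $\Omega_j$, the entries are larger by at least $1/L$. So the sign rule gives $o=Q\hat u$, and the recorded set is $\Omega_j$.

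**Step 4: Every support is found.** Fix $j$. Suppose that $\gamma_j\ge\sqrt{2\log k}+3$ and that all other entries of $\gamma$ are at most $\sqrt{2\log k}$. This event has probability $k^{-1-o(1)}\ge k^{-2}$. On it, (20) gives $t_1-t_2\ge3\kappa-o(1)\ge2$, so the trial is accepted and records $\Omega_j$. The event fails in all trials with probability at most $n^{-20}$. Finally, the $k$ supports are distinct w.h.p. $\square$

## Appendix E: Proof of Lemma 4

Fix $t$ and put $T=T_t$. A subscript $-$ denotes the $k-2$ columns outside the pair, and a subscript $t$ denotes the pair's columns. Let $J_T$ project onto the vectors that are supported on $T$ and sum to zero. Let $S$ have columns $J_T(\omega_j-p\mathbf 1)/|T|$ for $j\notin\{2t-1,2t\}$. The constraints in (8) read $S^\top x=0$. Each column of $S$ has $\ell_1$ norm at most one, and $S^\top B_t=0$.

Given $B_t$, the vectors $\omega_j-p\mathbf 1$ have i.i.d. centered bounded entries. So w.h.p. $\|S\|\lesssim n^{-1/2}$, and
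$$\|S^\top x\|_\infty\lesssim\|x\|\sqrt{\log n}/n\quad\text{for }x\in\{K\mathbf 1,Kg_{2t-1},Kg_{2t}\}.\tag{21}$$

Let $M'=M+E$ and $\Gamma=S^\top M'_-$. By Hoeffding's inequality, the entries of $S^\top B_--\mu(1-p)I$ are $O(\sqrt{\log n/n})$. By (9), (11), (21) and Lemma 2, the entries of
$$\Gamma-S^\top B_-=S^\top(\theta\mu K\mathbf 1\mathbf 1^\top+\theta KG_-+E_-)$$
are $O(\sqrt{k/n})$. Thus $\|\Gamma-\mu(1-p)I\|\lesssim\sqrt{k^3/n}=o(1)$, and $\|\Gamma^{-1}\|\lesssim1$.

Solving the constraints shows that $\mathcal V_t=\operatorname{range}(M_t+\theta R_t)$, where
$$\theta R_t=E_t-M'_-\Gamma^{-1}S^\top M'_t .$$
Since $S^\top B_t=0$,
$$S^\top M'_tq=\theta\mu(q_1+q_2)S^\top K\mathbf 1+\theta S^\top KG_tq+S^\top E_tq .$$
We bound the first two terms by (11) and (21), and the third by $\|S\|\|E_tq\|$. Using $\|M'_-\|_{2,\infty}\lesssim\sqrt k$, we obtain
$$\|R_tq\|_\infty\lesssim k\sqrt{\frac{\log n}n}\,|q_1+q_2|+\Big(\frac{\varepsilon k\log n}{\sqrt n}+\frac1{\sqrt{kn}}\Big)\|q\| .$$
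This implies (5), because $k^3\log^2n\le n$ and $\varepsilon\ge n^{-1/2}$. $\square$

## Appendix F: Proofs of Theorem 3 and Corollary 2

**Step 1: A random family.** Let $f$ equal $n^{-1/2}$ on the first $n/2$ nodes and $-n^{-1/2}$ on the others. For $i\le n/2$, let $d_i=e_{2i-1}-e_{2i}$ and let $\varsigma_i$ be independent uniform signs. Define
$$v_0=\frac{2\cdot\mathbf 1/\sqrt n+f}{\sqrt5},\qquad u=\frac1{\sqrt n}\sum_i\varsigma_id_i,\qquad K'=v_0v_0^\top+\beta(uf^\top+fu^\top)+\Xi .$$
The unit vector $u$ is orthogonal to $\mathbf 1$, $f$ and $v_0$. The symmetric matrix $\Xi$ has independent entries on and above the diagonal. Each is $\tau/n$ times a variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. The signs, $\Xi$ and $B$ are independent.

We set $\tau=\beta\sqrt{k/\Lambda}$, with the following parameters:

- For (a), $\Lambda=1$ and $\beta=c'\min\{\eta_0,\sqrt{r_0/k}\}$.
- For (b), $\Lambda=c'\log n$ and $\beta=2\Delta$.

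We choose $c'$ small and then $c$ smaller. In both cases $\beta\le c'\eta_0$, $\tau\le\sqrt{r_0}/20$ and $\tau\le\beta\sqrt n/\log n$.

**Step 2: The top eigenvector.** W.h.p., $\|\Xi\|\lesssim\tau/\sqrt n=o(\beta)$ by [20, Corollary 4.4.8], and $\|\Xi\mathbf 1\|_\infty=o(1)$ by Hoeffding's inequality. Let $(\lambda,v)$ be the top eigenpair of $K'$, with $v^\top v_0\ge0$. The other eigenvalues have magnitude at most $2\beta$, and $\|v-v_0\|\lesssim\beta$. Hence
$$v_0^\top v=1-O(\beta^2),\qquad f^\top v=5^{-1/2}+O(\beta),\qquad u^\top v=O(\beta).$$
Multiplying $K'v=\lambda v$ by $v_0^\top$ gives $\lambda=1+O(\beta^2)+o(\beta)$.

To bound $\Xi v$ entrywise, let $v^{(i)}$ be the top eigenvector obtained after setting row and column $i$ of $\Xi$ to zero. Its eigenvector equation gives $|v^{(i)}_i|\lesssim n^{-1/2}$. It is independent of row $i$ of $\Xi$, so $|e_i^\top\Xi v^{(i)}|\lesssim\tau\sqrt{\log n}/n$ w.h.p. Since $\|\Xi e_i\|\le\tau/\sqrt n\le1$, the Davis–Kahan theorem gives
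$$\|v-v^{(i)}\|\lesssim|e_i^\top\Xi v^{(i)}|+\|\Xi e_i\|\,|v_i^{(i)}|\lesssim\tau\sqrt{\log n}/n .$$
Therefore $\|\Xi v\|_\infty\lesssim\tau\sqrt{\log n}/n=o(\beta/\sqrt n)$. Substituting these estimates into $\lambda v=K'v$ gives, for small $c'$,
$$\|v-v_0-\beta u/\sqrt5\|_\infty\le\beta/(10\sqrt n).\tag{22}$$
We call $K'$ *good* if the bounds of this step hold. It is good w.h.p.

**Step 3: Membership in the class.** Let $K'$ be good, so that $v>0$. For small $t>0$, the matrix $A=vv^\top+t(K'-\lambda vv^\top)$ is entrywise positive, with top eigenvector $v$. Polynomial interpolation on its eigenvalues gives a filter with $\mathcal H(A)=I+K'$. If $r_0=4$, the entries of $K'$ are at least $(1/5-2\beta-\tau)/n>0$. In that case we take $A=K'$ and the filter $I+A$.

With $\rho=1$, we have $\theta=\lambda$ and $K=K'/\lambda$. Then $\tilde\eta\le3\beta$, and
$$\sqrt r\le(3/\sqrt5+2\beta+\tau)/\lambda\le\sqrt{r_0}.$$
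The entries of $K'\mathbf 1$ lie in $[2/5-o(1),\,6/5+o(1)]$, and $\mathbf 1^\top v\ge\sqrt n/2$. So the instance belongs to $\mathcal C(r_0,\eta_0)$.

**Step 4: Each sign is hard to guess.** Let $P$ project onto the range of $B$. We have $\sigma_{\min}(B)\ge\sigma_{\min}(JG)\ge\sigma_{\min}(G)-\|G^\top\mathbf 1\|/\sqrt n$ and $B^\top f=G^\top f$. By Markov's inequality and [20, Theorem 4.6.1], with probability at least $1/2$ both $\sigma_{\min}(B)\gtrsim\sqrt n$ and $\|B^\top f\|\lesssim\sqrt k$. On this event,
$$\|Pf\|^2\lesssim k/n,\qquad\max_l\|Pe_l\|^2\lesssim k/n .\tag{23}$$

Fix such a $B$ and all signs except $\varsigma_i$. Changing $\varsigma_i$ from $-1$ to $1$ adds $D=2\beta n^{-1/2}(d_if^\top+fd_i^\top)$ to $K'$. The symmetric matrix $D'=PD+DP-PDP$ satisfies $D'B=DB$. So the change has the same effect on the observation as replacing $\Xi$ by $\Xi+D'$.

By (23), $\|D'\|_F^2\lesssim\beta^2k/n^2$, and the entries of $D'$ are $O(\beta k/n^{3/2})$. The normalized shifts $a_{ll'}=nD'_{ll'}/\tau$ therefore satisfy
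$$\sum_{l\le l'}a_{ll'}^2\lesssim\Lambda,\qquad\max|a_{ll'}|\lesssim\sqrt{\Lambda k/n}=o(1).$$

The square root of the density $\cos^2(\pi x/2)$ has a weak derivative with squared $L^2$ norm $\pi^2/4$. So the Hellinger affinity between this density and its shift by $a$ is at least $1-\pi^2a^2/8$. Affinity is multiplicative over independent coordinates and cannot decrease under a common map. The two laws of the observation thus have affinity at least $e^{-O(\Lambda)}$.

A test between two equally likely laws errs with probability at least one quarter of their squared affinity [15, Chapter 2]. After averaging over $B$ and the other signs, any guess $\hat\varsigma_i$ satisfies
$$\mathbb P(\hat\varsigma_i\ne\varsigma_i)\ge\tfrac18e^{-O(\Lambda)} .\tag{24}$$

**Step 5: Conclusion.** For good $K'$, (22) gives $\varsigma_id_i^\top v\ge\beta/(2\sqrt n)$.

For (a), set $\hat\varsigma_i=\operatorname{sign}(d_i^\top\hat v)$, and let $N_e\le n$ be the number of wrong signs. For good $K'$,
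$$\|\hat v-v\|\ge\beta\sqrt{N_e/(8n)}\ge\beta N_e/(3n).$$
By (24) with $\Lambda=1$, $\mathbb E[\|\hat v-v\|\,\mathbb 1_{\rm good}]\gtrsim\beta$. Some good $K'$ therefore has expected error $\gtrsim\beta$.

For (b), (22) shows that the top $n/4$ nodes are the nodes of the first half on which $u$ is positive. Their margin is at least $\beta/2=\Delta$. For $i\le n/4$, set $\hat\varsigma_i=1$ if node $2i-1$ is declared central, and $\hat\varsigma_i=-1$ otherwise. For good $K'$, each wrong sign gives a distinct misclassified node. For small $c'$, the bound (24) is at least $n^{-1/4}/8$. The expected number of misclassified nodes on the good event is then at least $n^{3/4}/32-n^{-9}\ge\sqrt n$. Some good $K'$ attains this bound. $\square$

*Proof of Corollary 2.* The lower bound is Theorem 3(a). If $\eta_0\ge\sqrt{r_0/k}$, the upper bound is Theorem 1, with the sign fixed by $\mathbf 1^\top\hat v\ge0$. Otherwise, we output $\hat f_0/\|\hat f_0\|$. By (15) with $R_t=0$, w.h.p.
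$$\|\hat f_0/\theta-f_0\|\lesssim\varepsilon\sqrt{\log n}\le\eta_0 .$$
Also, $v^\top f_0\ge1/L$ and $\|f_0-(v^\top f_0)v\|\le\eta_0$. So the error is $O(\eta_0)$. $\square$

## References

[1] Y. He and H.-T. Wai, "Detecting central nodes from low-rank excited graph signals via structured factor analysis," arXiv:2109.13573, 2021.

[2] Y. He and H.-T. Wai, "Estimating centrality blindly from low-pass filtered graph signals," in *Proc. ICASSP*, 2020.

[3] Y. He and H.-T. Wai, "Online inference for mixture model of streaming graph signals with non-white excitation," arXiv:2207.14019, 2022.

[4] T. M. Roddenberry and S. Segarra, "Blind inference of eigenvector centrality rankings," arXiv:2008.11330, 2020.

[5] T. M. Roddenberry and S. Segarra, "Blind estimation of eigenvector centrality from graph signals: Beyond low-pass filtering," arXiv:2005.00659, 2020.

[6] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," arXiv:1809.01485, 2018.

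[7] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Process. Lett.*, 2018.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, 2011.

[9] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

[10] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, 2014.

[11] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[12] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," arXiv:1511.03607, 2015.

[13] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," arXiv:1610.01980, 2016.

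[14] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," arXiv:1706.08672, 2017.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, 2020.

[17] L. Katz, "A new status index derived from sociometric analysis," *Psychometrika*, 1953.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] I. F. Pinelis and A. I. Sakhanenko, "Remarks on inequalities for large deviation probabilities," *Theory Probab. Appl.*, 1986.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
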